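# A short proof of strongly consistent model selection for densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a density on $\mathbb{R}^d$ lying in one of the nested, weakly closed models $\mathcal{F}_1 \subset \mathcal{F}_2 \subset \cdots$, and let $k^*$ be the index of the first model that contains it. Biau, Cadre, Devroye and Györfi showed that a histogram-based estimate $K_n$ misses $k^*$ with exponentially small probability. This note gives a short proof of their theorem, with the same estimate, assumptions and rate. The normal approximation at the heart of the original argument is replaced by the computation of one fourth moment and the inequality $\sqrt{3} < 2$. No result on the convergence of histograms is needed.

AMS Classification: 62G07, 62G10.

Key words and phrases: Model selection, multivariate density estimation, strong consistency, fourth moment method, bounded differences.

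# 1 Introduction

Let $\mathcal{F}_1 \subset \mathcal{F}_2 \subset \cdots$ be classes of densities on $\mathbb{R}^d$; one may think of $\mathcal{F}_k$ as the Gaussian mixtures with at most $k$ components. We observe independent random vectors whose common density $f$ lies in one of these classes, and we wish to identify

$$k^* = \min\{k \geq 1 : f \in \mathcal{F}_k\}.$$

Biau, Cadre, Devroye and Györfi [3] select the first model whose $L_1$ distance to the data, measured on a cubic partition, does not exceed the distance between the two halves of the sample. Their main theorem bounds the probability of a wrong selection and implies strong consistency. It asks only that the models be weakly closed.

The difficulty is to show that the distance between the two halves exceeds the error of the whole sample by a sufficient margin on average. In [3], which contains the only proof known to us, this margin comes from Nagaev's nonuniform Berry-Esseen inequality, three lemmas on the binomial distribution, a truncation, the Lebesgue density theorem and Fatou's lemma. A separate probabilistic argument then excludes the models that are too small. It uses Abou-Jaoude's theorem and an exponential inequality for histograms from Devroye and Györfi [5].

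The present note dispenses with all of these. On each cell, the difference between the two halves has exactly twice the standard deviation of the error of the whole sample. Bounding a mean absolute value from below by means of the second and fourth moments costs, in this case, essentially a factor $\sqrt{3}$. Since $\sqrt{3} < 2$, a margin remains. The exclusion of small models then turns out to be deterministic. Beyond basic probability and integration, we use only McDiarmid's inequality and the fact that bounded Lipschitz functions determine weak convergence.

Section 2 recalls the estimate, states the theorem and says which ideas are borrowed. Section 3 records the consequence for density estimation. The proof of the theorem, which does not depend on section 3, is in section 4.

# 2 Complexity estimation

Let $X_1, \ldots, X_{2n}$ be independent with distribution $\mu$ and density $f$. Write $\mu_n$ and $\mu'_n$ for the empirical measures of the first and of the last $n$ observations, and $\mu_{2n} = (\mu_n + \mu'_n)/2$ for that of the whole sample. Let $\mathcal{P}_n$ be a partition of $\mathbb{R}^d$ into cubes of side $h_n$. For a finite signed measure $\nu$, put

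$$\|\nu\|_n = \sum_{A \in \mathcal{P}_n} |\nu(A)|.$$

With $\nu_g$ standing for the measure with density $g$, the statistics of [3] are

$$d_{n,k} = \inf_{g \in \mathcal{F}_k} \|\nu_g - \mu_{2n}\|_n \quad \text{and} \quad T_n = \|\mu_n - \mu'_n\|_n,$$

and the selected complexity is

$$K_n = \min\{k \geq 1 : d_{n,k} \leq T_n\},$$

or $K_n = \infty$ if there is no such $k$.

We call $\mathcal{F}_k$ *weakly closed* if it contains every density $g$ for which there are $g_1, g_2, \ldots \in \mathcal{F}_k$ with $\int g_j \varphi \to \int g \varphi$ for all bounded continuous $\varphi$.

**Theorem 1** (Biau, Cadre, Devroye and Györfi [3]). *Let every $\mathcal{F}_k$ be weakly closed, and let $h_n = n^{-\delta}$, where $0 < \delta < 1/d$. Then, for some $\kappa > 0$ depending on $f$, and all sufficiently large $n$,*

$$\mathbf{P}\{K_n \neq k^*\} \leq \exp\left(-\kappa\, n^{d\delta}\right). \tag{1}$$

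*In particular, with probability one, $K_n = k^*$ for all but finitely many $n$.*

**Remark 1.** The statement in [3] does not mention the range of $n$, but the proof there is for large $n$, and some restriction is unavoidable. Indeed, fix $n$ and take two distinct densities $f$ and $g$ that vanish outside the same cell of $\mathcal{P}_n$. If $\mathcal{F}_1 = \{g\}$ and $\mathcal{F}_k = \{f, g\}$ for $k \geq 2$, then $K_n = 1 \neq k^*$ almost surely. An error probability equal to one is the only obstruction. Since Theorem 1 leaves out finitely many $n$, decreasing $\kappa$ makes (1) valid for every $n \geq 1$ at which its left-hand side is less than one. ■

Several ingredients of our proof come from [3]: the application of McDiarmid's inequality to the difference between the error and the threshold, the cellwise comparison of their means by Jensen's inequality, the role of $\int \sqrt{f}$, and the use of Lipschitz test functions. The fourth moment bound goes back to Littlewood [12], and was developed as a general method by Berger [2]. Our upper bound on $\mathbf{E}\{T_n\}$ is the usual calculation for histograms; compare Devroye and Györfi [5] and Berend and Kontorovich [1].

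Similar comparisons occur in other problems. Diakonikolas, Gouleakis, Kane, Peebles and Price [7] combine a gap between expectations with bounded differences to test the closeness of discrete distributions, and Canonne and Sun [4] recover that gap through characteristic functions. Hore and Barber [10] use distances between half samples, together with an additive correction, in confidence bounds for a smoothed total variation distance.

Our contribution is the observation that a crude moment bound suffices for Theorem 1, provided that it is applied to $\mu_n(A) - \mu'_n(A)$ itself. In [3], this difference is first replaced by $\mu_n(A) - \mu(A)$ on every cell. The ratio of standard deviations then drops from $2$ to $\sqrt{2}$, which cannot absorb a loss of $\sqrt{3}$. Even the sharper binomial bound of [1, Lemma 6], which loses a factor $\sqrt{2}$, leaves no margin after that replacement.

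# 3 Fast density estimate

For completeness, we recall how [3] obtains a density estimate from $K_n$, using the minimum distance method of Yatracos [13] and Devroye and Lugosi [6]. Let $\mathcal{A}_k$ consist of the sets $\{g_1 \geq g_2\}$ with $g_1, g_2 \in \mathcal{F}_k$, let $V_k$ be its Vapnik-Chervonenkis dimension, and put

$$\Delta_k(g) = \sup_{A \in \mathcal{A}_k} |\nu_g(A) - \mu_{2n}(A)|.$$

Choose $\hat{f}_k \in \mathcal{F}_k$ so as to minimize $\Delta_k$ over $\mathcal{F}_k$ to within $1/(2n)$, and let $\hat{f}_\infty$ be any density. As usual, these suprema and choices are taken to be measurable.

**Corollary 1** ([3]). *If the hypotheses of Theorem 1 hold and $V_{k^*} < \infty$, then*

$$\mathbf{E}\left\{\int |\hat{f}_{K_n} - f|\right\} = \mathrm{O}\left(\frac{1}{\sqrt{n}}\right).$$

*Proof.* The set $A = \{\hat{f}_{k^*} \geq f\}$ belongs to $\mathcal{A}_{k^*}$, so

$$\int |\hat{f}_{k^*} - f| = 2\int_A (\hat{f}_{k^*} - f) \leq 2\Delta_{k^*}(\hat{f}_{k^*}) + 2\Delta_{k^*}(f) \leq 4\Delta_{k^*}(f) + \frac{1}{n}.$$

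By Dudley's bound ([8]; see also [6]), $\mathbf{E}\{\Delta_{k^*}(f)\} \leq C\sqrt{V_{k^*}/n}$ for a universal constant $C$. Replacing $k^*$ by $K_n$ adds at most $2\mathbf{P}\{K_n \neq k^*\}$ to the expected error, and this is $\mathrm{o}(1/\sqrt{n})$ by (1). ■

# 4 Proofs

We use the following two standard results.

**(A)** (McDiarmid [11].) Let $Z$ be a function of $m$ independent random vectors that changes by at most $b$ when any one of them is changed. Then $\mathbf{P}\{Z - \mathbf{E}\{Z\} \geq t\} \leq \exp\left(-2t^2/(mb^2)\right)$ for all $t > 0$.

**(B)** (Dudley [9], Theorem 11.3.3.) If $g_1, g_2, \ldots$ and $g$ are densities on $\mathbb{R}^d$, and $\int g_j \varphi \to \int g\varphi$ for all bounded Lipschitz $\varphi$, then the same holds for all bounded continuous $\varphi$.

Note that $h_n \to 0$ and $nh_n^d \to \infty$.

## 4.1 Proof of Theorem 1

Set

$$L_n = \|\mu_{2n} - \mu\|_n \quad \text{and} \quad \varepsilon_n = \mathbf{E}\{T_n - L_n\}.$$

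We show in section 4.2 that, for some $a > 0$ depending only on $f$,

$$\mathbf{E}\{T_n\} \to 0, \quad \text{and} \quad \varepsilon_n \geq \frac{a}{\sqrt{nh_n^d}} \ \text{ for all large } n. \tag{2}$$

Consider the event

$$\Omega_n = \big\{L_n \leq T_n \leq 2\mathbf{E}\{T_n\}\big\}.$$

Step 1 shows that $\Omega_n$ is very likely, and involves no models. Step 2 shows that $\Omega_n$ forces $K_n = k^*$ for large $n$, and is deterministic.

**Step 1.** Changing one observation changes $L_n$ by at most $1/n$ and $T_n$ by at most $2/n$. Thus (A) applies to both $L_n - T_n$ and $T_n$, with $m = 2n$ and $b = 3/n$. Outside $\Omega_n$, one of these two variables exceeds its mean by more than $\varepsilon_n$, because $\mathbf{E}\{L_n - T_n\} = -\varepsilon_n$ and $\mathbf{E}\{T_n\} \geq \varepsilon_n$. By (2), for all large $n$,

$$\mathbf{P}\{\Omega_n^c\} \leq 2\exp\left(-\frac{n\varepsilon_n^2}{9}\right) \leq 2\exp\left(-\frac{a^2}{9}\, n^{d\delta}\right) \leq \exp\left(-\frac{a^2}{10}\, n^{d\delta}\right). \tag{3}$$

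**Step 2.** As $f \in \mathcal{F}_{k^*}$, on $\Omega_n$ we have $d_{n,k^*} \leq L_n \leq T_n$, and hence $K_n \leq k^*$. This settles the case $k^* = 1$. For $k^* \geq 2$, let

$$\rho_n = \inf_{g \in \mathcal{F}_{k^*-1}} \|\nu_g - \mu\|_n.$$

Let $\varphi$ be bounded by $M$ and Lipschitz with constant $M$. On each cell, $\varphi$ differs from its value at the center by at most $M\sqrt{d}\, h_n/2$. Since $\int |g - f| \leq 2$ for every density $g$, it follows that

$$\left|\int \varphi\,(g - f)\right| \leq M \|\nu_g - \mu\|_n + M\sqrt{d}\, h_n.$$

Suppose that $\|\nu_{g_n} - \mu\|_n \to 0$ along a subsequence, with $g_n \in \mathcal{F}_{k^*-1}$. By the last display and (B), $g_n$ converges weakly to $f$ along that subsequence. Weak closedness gives $f \in \mathcal{F}_{k^*-1}$, contrary to the definition of $k^*$. Therefore $\liminf \rho_n > 0$, and by (2), $\rho_n > 4\mathbf{E}\{T_n\}$ for all large $n$.

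For such $n$ and every $k < k^*$, nestedness and the triangle inequality give, on $\Omega_n$,

$$d_{n,k} \geq \rho_n - L_n > 2\mathbf{E}\{T_n\} \geq T_n.$$

So $K_n = k^*$ on $\Omega_n$, and (3) yields (1) with $\kappa = a^2/10$. The bound in (1) is summable, and the Borel-Cantelli lemma gives the almost sure statement. ■

## 4.2 Proof of (2)

We begin with a single cell. Put $c = 1/\sqrt{3} - 1/2 > 0$.

**Lemma 1.** *Let $A$ be a cell, $p = \mu(A)$ and $v = 2np(1-p)$. Then the variables $D = n\big(\mu_n(A) - \mu'_n(A)\big)$ and $S = n\big(\mu_{2n}(A) - p\big)$ satisfy*

$$\mathbf{E}|S| \leq \mathbf{E}|D| \leq \min\left(2np, \sqrt{2np}\right) \tag{4}$$

*and*

$$\mathbf{E}|D| - \mathbf{E}|S| \geq c\sqrt{v} - \frac{1}{3}. \tag{5}$$

*Proof.* If $v = 0$, then $D = S = 0$ almost surely, so assume $v > 0$. The variables $U = n(\mu_n(A) - p)$ and $U' = n(\mu'_n(A) - p)$ are i.i.d. with mean zero and variance $v/2$. As $D = U - U'$ and $S = (U + U')/2$, we have $\mathbf{E}\{D^2\} = v$ and $\mathbf{E}\{S^2\} = v/4$. By the triangle and Jensen inequalities,

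$$\mathbf{E}|S| \leq \mathbf{E}|U| = \mathbf{E}\big|\mathbf{E}\{D \mid U\}\big| \leq \mathbf{E}|D|.$$

Together with $|D| \leq n\mu_n(A) + n\mu'_n(A)$ and $\mathbf{E}|D| \leq \sqrt{v}$, this proves (4).

Next, $D$ is the sum of the $n$ independent centered variables $\mathbf{1}_{\{X_i \in A\}} - \mathbf{1}_{\{X_{n+i} \in A\}}$. They take values in $\{-1, 0, 1\}$, so their second and fourth moments both equal $v/n$. Hence

$$\mathbf{E}\{D^4\} = v + 3n(n-1)(v/n)^2 \leq v(3v + 1).$$

Hölder's inequality, applied to $D^2 = |D|^{2/3}|D|^{4/3}$, gives $v^3 \leq (\mathbf{E}|D|)^2\, \mathbf{E}\{D^4\}$. Thus

$$(\mathbf{E}|D|)^2 \geq \frac{v^2}{3v+1} \geq \frac{v}{3} - \frac{1}{9},$$

and so $\mathbf{E}|D| \geq \sqrt{v/3} - 1/3$. Since $\mathbf{E}|S| \leq \sqrt{v}/2$, inequality (5) follows. ■

It remains to add up over the cells: $n\mathbf{E}\{T_n\}$ is the sum of the terms $\mathbf{E}|D|$, and $n\varepsilon_n$ is the sum of the terms $\mathbf{E}|D| - \mathbf{E}|S|$. Fix a ball $B$, and let $\mathcal{Q}_n$ be the set of cells that meet it. These cells lie in a fixed larger ball, so their number satisfies $N_n = \mathrm{O}(h_n^{-d}) = \mathrm{o}(n)$.

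By (4) and the Cauchy-Schwarz inequality,

$$\mathbf{E}\{T_n\} \leq \sum_{A \in \mathcal{Q}_n} \sqrt{\frac{2\mu(A)}{n}} + 2\mu(B^c) \leq \sqrt{\frac{2N_n}{n}} + 2\mu(B^c).$$

Letting $n \to \infty$ and then $B \uparrow \mathbb{R}^d$, we obtain the first half of (2).

For the second half, take any $B$ with $\mu(B) > 0$. Since $f$ is integrable and $h_n \to 0$, for large $n$ every cell has $\mu(A) \leq 1/2$, and therefore $v \geq n\mu(A)$. Apply (5) to the cells of $\mathcal{Q}_n$, and drop the other cells, whose contributions are nonnegative by (4). This gives

$$\sqrt{nh_n^d}\; \varepsilon_n \geq c \sum_{A \in \mathcal{Q}_n} \sqrt{h_n^d\, \mu(A)} - \frac{N_n h_n^d}{3\sqrt{nh_n^d}} \geq c\int_B \sqrt{f} - \mathrm{o}(1),$$

where we used $\int_A \sqrt{f} \leq \sqrt{h_n^d\, \mu(A)}$, again by Cauchy-Schwarz. Hence (2) holds with $a = \frac{c}{2}\int_B \sqrt{f}$, which is positive and finite. ■
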